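# On the singularities of naive Bayes models: a proof without derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Heckerman, King and Meek showed, by a Jacobian calculation, that naive Bayes models with sufficiently many features are not smooth manifolds, and hence are not curved exponential families. We give a proof that only compares two square matrices. It applies to every model with strictly positive parameters, $k\ge 2$ classes, and at least $2\lceil\log_2 k\rceil+1$ features, each having two or more values. This range contains theirs, and the conclusion is stronger: the model is not even a topological manifold.

## 1 Introduction

A naive Bayes model, or latent class model, describes observable features that are independent given a hidden class variable. Its geometry matters for model selection. The Bayesian Information Criterion was justified by Schwarz (1978) for linear exponential families and by Haughton (1988) for curved exponential families (CEFs), whose parameter sets are smooth manifolds. Discrete DAG models without hidden variables are CEFs (Geiger and Meek, 1998).

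Geiger, Heckerman, King and Meek (1999; see also 2001) proved that a hidden variable can destroy this property. We refer to their 1999 paper as GHKM. Their main result is that a naive Bayes model with $k\ge2$ classes and $n$ features is not a smooth manifold if the features are binary and $n\ge 2k$ (their Theorem 2). More generally, the same holds if $n\ge 2(k'-1)k$, where $k'\ge 2$ is the largest number of values of a feature (their Theorem 3). The proof evaluates the Jacobian at $n$ preimages of the uniform distribution, extracts $n(n+1)/2$ tangent vectors, establishes their independence, and compares their number with the number of parameters.

A shorter route is available from a standard argument for secant varieties (see, e.g., Ådlandsvik, 1987). The model contains segments leaving the uniform distribution toward every strictly positive product distribution, so a tangent space there would have full dimension. That route still needs tangent spaces, and it needs a separate upper bound on the dimension of the model.

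The proof in this paper needs neither. We pick two $k\times k$ blocks of the table of joint probabilities. Within the model, one block is invertible exactly when the other is. Arbitrarily close to the uniform distribution, the model has limit points at which only one block is invertible. A manifold cannot have missing limit points arbitrarily close to one of its own points.

The ingredients have a history. The factorization of the blocks is classical in latent structure analysis (Green, 1951; Anderson, 1954), and Allman, Rhodes and Taylor (2014) use it to derive inequalities for hidden variable models. Grouping the features into three sets, and the resulting threshold $2\lceil\log_2k\rceil+1$, appear in the identifiability theory of Allman, Matias and Rhodes (2009). The idea of refuting local compactness comes from GHKM, whose Theorem 10 treats two classes and binary features by a long calculation with an explicit inverse.

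The closest work is the description of the boundary of the two-class model by slices of rank one (Allman, Rhodes, Sturmfels and Zwiernik, 2015; Allman et al., 2019). In particular, Propositions 12 and 13 of the latter paper contain the algebra we need when $k=2$ and the features are binary. Our contribution is to notice that one explicit family of limit points settles the question for all $k\ge2$ and all feature sizes in the stated range. We have not seen this proof elsewhere.

Section 3 contains the proof. Section 4 deals with the statement about general DAG models in GHKM. The Appendix locates further singular points and treats parameters that are allowed to vanish.

## 2 Background

In this section we fix notation and record the one property of manifolds that the main proof uses.

### 2.1 Manifolds

A set $M\subseteq R^N$ is a *topological manifold at* $p\in M$ if some neighborhood of $p$ in $M$ is homeomorphic to a Euclidean space. A smooth manifold has this property at each of its points. We write $\overline M$ for the closure of $M$.

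**Proposition 1** *If $M$ is a topological manifold at $p$, then no sequence in $\overline M\setminus M$ converges to $p$.*

**Proof:** The point $p$ has a compact neighborhood $K$ in $M$. Choose an open set $U\subseteq R^N$ with $p\in M\cap U\subseteq K$. Every point of $\overline M\cap U$ is a limit of points of $M\cap U$, so it lies in the closed set $K\subseteq M$. □

### 2.2 Naive Bayes models

Let $H$ take the values $1,\dots,k$ and let $F_i$ take the values $1,\dots,k_i$, for $1\le i\le n$. Throughout, $k\ge2$ and $k_i\ge2$, as is tacit in GHKM. Put $N=k_1\cdots k_n$.

Let $\Theta$ be the compact convex set of all choices of distributions $p(h)$ and $p(f_i|h)$, with zeros allowed. Define $g:\Theta\to R^N$ by

$$p(f_1,\dots,f_n)=\sum_{h=1}^k p(h)\prod_{i=1}^n p(f_i|h).\tag{1}$$

As in GHKM, the *image* $M$ of the model is the set of distributions obtained from strictly positive parameters. These parameters are dense in $\Theta$, so $\overline M=g(\Theta)$. The uniform distribution $u$ belongs to $M$, because all features may be taken uniform in every class.

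Passing from a strictly positive distribution to its natural parameters, the logarithms of the ratios of its probabilities to a reference probability, is a diffeomorphism. Hence the model is a CEF if and only if $M$ is a smooth manifold.

## 3 Naive Bayes models with enough features are not CEFs

**Theorem 1** *Consider a naive Bayes model with $k\ge2$ classes and strictly positive parameters, in which $F_1$ has at least two values. Suppose that $F_2,\dots,F_n$ can be divided into two groups $X$ and $Y$, each having at least $k$ joint values. Then the image $M$ is not a topological manifold at $u$. In particular, it is not a smooth manifold and the model is not a CEF.*

**Proof:** Number the joint values of $X$ and of $Y$ by $1,2,\dots$. For a distribution $p$ and $f=1,2$, let $P_f$ be the $k\times k$ matrix with entries

$$P_f(x,y)=p(F_1=f,\ X=x,\ Y=y),\qquad 1\le x,y\le k.$$

If $p$ has the form (1), then $P_f(x,y)=\sum_h p(x|h)\,p(h)\,p(F_1=f|h)\,p(y|h)$. That is,

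$$P_f=A\,D_f\,B^{T},\tag{2}$$

where $A=(p(x|h))$ and $B=(p(y|h))$ are $k\times k$ matrices, and $D_f$ is diagonal with entries $p(h)\,p(F_1=f|h)$. For strictly positive parameters, $D_1$ and $D_2$ are invertible. So *at every point of $M$, the matrices $P_1$ and $P_2$ are both invertible or both singular.*

For $0<\epsilon<1$, define $p_\epsilon\in\overline M$ as follows. Class 1 has probability $1-\epsilon$ and uniform features. Each class $h\ge2$ has probability $b=\epsilon/(k-1)$ and yields $(F_1,X,Y)=(1,h,h)$ with certainty. With $a=(1-\epsilon)/N$, the two matrices of $p_\epsilon$ are

$$P_1=\begin{pmatrix}a&a&\cdots&a\\ a&a+b&\cdots&a\\ \vdots&&\ddots&\vdots\\ a&a&\cdots&a+b\end{pmatrix},\qquad P_2=\begin{pmatrix}a&a&\cdots&a\\ a&a&\cdots&a\\ \vdots&&\ddots&\vdots\\ a&a&\cdots&a\end{pmatrix}.$$

Subtracting the first row from the others gives $\det P_1=ab^{k-1}\ne0$, whereas $P_2$ is singular. Thus $p_\epsilon\in\overline M\setminus M$. Since $p_\epsilon\to u$ as $\epsilon\to0$, Proposition 1 finishes the proof. □

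Theorems 2 and 3 of GHKM are special cases.

**Corollary 2** *Let $k\ge2$ and all $k_i\ge2$. The conclusion of Theorem 1 holds whenever $n\ge2\lceil\log_2k\rceil+1$. In particular, it holds when $n\ge2k$, and therefore when $n\ge2(k'-1)k$, where $k'=\max_ik_i$.*

**Proof:** Put at least $\lceil\log_2k\rceil$ features in each of $X$ and $Y$. For the last sentence, note that $\lceil\log_2k\rceil\le k-1$ and $k'\ge2$. □

## 4 Other DAG models

Theorem 4 of GHKM, stated there without proof, concerns a discrete DAG model in which a hidden variable has $n$ children. Its hypothesis is that $n(n+1)/2$ exceeds the size of the observable state space. For observable children with at least two values each, this never happens, because that size is at least $2^n>n(n+1)/2$. Their technique compares $n(n+1)/2$ with the number of network parameters, and we take this to be the intended hypothesis.

For completeness we prove that version, with a better bound. Here we use the standard secant argument mentioned in the Introduction, and we claim no novelty for the method. The image of a DAG model is the set of distributions of its observable variables that arise from strictly positive conditional probability tables.

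**Theorem 3** *Consider a discrete DAG model with $d$ free network parameters. Suppose that a hidden variable $H$ with at least two values has observable children $F_1,\dots,F_n$, with $k_1,\dots,k_n\ge2$ values. If $d<k_1\cdots k_n-1$, and in particular if $d<n(n+1)/2$, then the image is not a smooth manifold.*

**Proof:** Suppose that the image is a smooth manifold. A smooth map from an open subset of $R^d$ into a manifold of larger dimension has an image of measure zero (Lee, 2013, Chapter 6). So the dimension is at most $d$.

Fix strictly positive distributions $q_i$ for the $F_i$, and let $0<t<1$. Choose the tables as follows.

- Regardless of its parents, $H$ equals 1 with probability $t$, and its other values are equally likely.
- Regardless of its other parents, $F_i$ has distribution $q_i$ when $H=1$ and is uniform otherwise.
- Every remaining variable is uniform regardless of its parents.

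The observable distribution is $(1-t)u+tq$. Here $u$ is uniform, and $q$ is the product of the $q_i$ with the uniform distribution on the other observable variables. Taking $q=u$ shows that $u$ is in the image. Letting $t\to0$ shows that $q-u$ lies in the tangent space at $u$.

The tangent space is closed, so it also contains $q-u$ when the $q_i$ are point masses. These $k_1\cdots k_n$ distributions $q$ have disjoint supports, so their differences span a space of dimension $k_1\cdots k_n-1$. This exceeds $d$, a contradiction. Finally, $k_1\cdots k_n-1\ge2^n-1\ge n(n+1)/2$, which gives the particular case. □

## 5 Discussion

The proof of Theorem 1 uses one matrix factorization, one triangular determinant, and the compactness of a closed ball. It treats binary and non-binary features at once, and its threshold does not grow with the sizes of the features.

It also answers a question that GHKM raise after their Theorem 4 and settle only for two classes and binary features: is the singularity they find merely a failure of smoothness? For every naive Bayes model covered by their Theorems 2 and 3, the failure is topological.

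The proof relies on the strict positivity of the parameters, which is part of their definition of the model. Admitting zeros does not restore smoothness, as Theorem 5 shows, but that proof does use tangent spaces. We do not decide whether $\overline M$ is a topological manifold at $u$, nor do we list all singular points of $M$ for general $k$.

## References

[Ådlandsvik, 1987] Ådlandsvik, B. (1987). Joins and higher secant varieties. *Mathematica Scandinavica*, 61:213–222.

[Allman et al., 2019] Allman, E. S., Baños, H., Evans, R., Hoşten, S., Kubjas, K., Lemke, D., Rhodes, J. A., and Zwiernik, P. (2019). Maximum likelihood estimation of the latent class model through model boundary decomposition. *Journal of Algebraic Statistics*, 10(1):51–84. Numbering as in arXiv:1710.01696.

[Allman, Matias and Rhodes, 2009] Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132.

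[Allman, Rhodes, Sturmfels and Zwiernik, 2015] Allman, E. S., Rhodes, J. A., Sturmfels, B., and Zwiernik, P. (2015). Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473:37–53.

[Allman, Rhodes and Taylor, 2014] Allman, E. S., Rhodes, J. A., and Taylor, A. (2014). A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM Journal on Discrete Mathematics*, 28(2):736–755.

[Anderson, 1954] Anderson, T. W. (1954). On estimation of parameters in latent structure analysis. *Psychometrika*, 19:1–10.

[Geiger et al., 1999] Geiger, D., Heckerman, D., King, H., and Meek, C. (1999). On the geometry of DAG models with hidden variables. In *Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics*, PMLR R2.

[Geiger et al., 2001] Geiger, D., Heckerman, D., King, H., and Meek, C. (2001). Stratified exponential families: graphical models and model selection. *Annals of Statistics*, 29(2):505–529.

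[Geiger and Meek, 1998] Geiger, D. and Meek, C. (1998). Graphical models and exponential families. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, pages 156–165.

[Green, 1951] Green, B. F. (1951). A general solution for the latent class model of latent structure analysis. *Psychometrika*, 16:151–166.

[Haughton, 1988] Haughton, D. (1988). On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16(1):342–355.

[Lee, 2013] Lee, J. M. (2013). *Introduction to Smooth Manifolds*, second edition. Springer, New York.

[Schwarz, 1978] Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, 6(2):461–464.

## Appendix

Here we draw two further consequences from Eq. (2), which holds for all parameters in $\Theta$. Neither is needed in Section 3.

**Theorem 4** *Assume the hypotheses of Theorem 1. Suppose that a point $p\in M$ can also be written as $g(\theta)$, where $\theta\in\Theta$ has $p(F_1=2|H=k)=0$. Then $M$ is not a topological manifold at $p$.*

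**Proof:** Let $\theta^*$ be the parameters that define $p_{1/2}$ in the proof of Theorem 1, and put $\theta_s=(1-s)\theta+s\theta^*$ for $0\le s\le1$. Every $\theta_s$ has $p(F_1=2|H=k)=0$, so by Eq. (2) the matrix $P_2$ of $g(\theta_s)$ is singular. On the other hand, $\det P_1$ is a polynomial in $s$ that is nonzero at $s=1$, so it has finitely many roots. Hence $g(\theta_s)\in\overline M\setminus M$ for all small $s>0$, and Proposition 1 applies. □

For example, under the same hypotheses, $M$ is not a topological manifold at any point of the model with $k-1$ classes. Such a point lies in $M$, since one of its classes can be split in two. It also has a representation in which class $k$ has probability zero and an arbitrary table.

Theorem 4 also yields Theorem 10 of GHKM. Let $k=2$, let there be $n\ge3$ binary features, and let $p\in M$ be a point at which at most one pair of features is correlated. Their theorem says that $M$ is not a topological manifold at $p$.

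To see this, write $\delta_i=p(F_i=1|H=1)-p(F_i=1|H=2)$. For $i\ne j$, the covariance of $F_i$ and $F_j$ is $p(H=1)\,p(H=2)\,\delta_i\delta_j$, so at most two of the $\delta_i$ are nonzero. After reordering the features,

$$p(f_1,\dots,f_n)=p(f_1,f_2)\prod_{i\ge3}p(f_i).$$

This distribution has a second representation of the form (1), in which $H=2$ exactly when $F_1=1$. Theorem 4 now applies with $X=\{F_2\}$ and $Y=\{F_3,\dots,F_n\}$.

Finally, we allow the parameters to vanish.

**Theorem 5** *Under the hypotheses of Theorem 1, the closure $\overline M$ is not a smooth manifold.*

**Proof:** The set $\overline M$ contains the segment from $u$ to every point mass. If it were a smooth manifold, its tangent space at $u$ would therefore have dimension $N-1$. It would then contain a neighborhood of $u$ in the hyperplane of tables that sum to 1. By Eq. (2), every point of $\overline M$ satisfies

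$$\det P_1\det P_2=(\det A\det B)^2\det D_1\det D_2\ge0.$$

Starting from $u$, subtract a small $\epsilon>0$ from the entry $(F_1,X,Y)=(2,2,2)$, and add $\epsilon$ to every other entry $(f,h,h)$ with $f\in\{1,2\}$ and $2\le h\le k$. The row reduction of Section 3 gives $\det P_1=\epsilon^{k-1}/N$ and $\det P_2=-\epsilon^{k-1}/N$. Normalizing the table preserves these signs. We obtain distributions arbitrarily close to $u$ that violate the inequality, a contradiction. □
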